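# Limits of storage pooling in decentralized water-level balancing with changing priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized balancing control spreads a stored supply-demand mismatch over the $N$ pools of an irrigation channel, in proportions set by priority weights. The worst-case effect of varying these weights in $[1,\rho]$, $\rho>1$, without re-tuning is studied. The pools are linear, of comparable capacity, and stable apart from an integrator. The gate controllers are integrating and minimum-phase, with bounded order and gain and no right-half-plane poles. For every PI-type tuning that is stable at unit weights, some priority schedule multiplies the level error in one pool by a power of $N$. The best achievable exponent is of order $1-1/\rho$. If $k$ gates may use other compensators, the best amplification for fixed $\rho$ is $N^{\Theta(1/(k+1))}$, up to constant factors. In particular, on the order of $\log N$ such gates are necessary for bounded amplification, and one lead factor at each of them is sufficient. Bounded amplification also requires controller parameters that are exponentially large or small in a power of $N$.

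## I. Introduction

Gravity-fed irrigation channels are divided by gates into pools, and service to irrigators depends on keeping each water level near a set-point. When supply cannot follow demand, the mismatch has to be stored in the channel. Strecker and Cantoni [1] share it among $N$ pools by giving each gate a controller that equalizes the level errors in the two adjoining pools. They prove that PI-type controllers can be tuned one at a time, in any order, to stabilize the interconnection and balance the errors in steady state. The benefit is storage pooling: a given mismatch volume produces level errors of order $1/N$.

Some pools need tighter regulation than others, and these priorities change as off-takes open and close. In [1, Sec. IV-C], priorities are expressed by weighting the level errors. It is suggested there that the controllers be kept fixed when the weights change, with stability checked for the new weights. For weights in $[1,\rho]$, no balanced state has a level error greater than $\rho$ times the unweighted one. This raises the question of whether the guarantees of [1] extend to changing priorities with a loss that is independent of $N$.

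It is shown here that they do not, and the amount of additional compensation required is determined. Let $\Gamma$ be the largest factor by which a priority schedule can amplify an initially uniform level error, and let $\theta=1-1/\rho$. The results concern linear pools that are stable apart from an integrator, and integrating controllers of bounded order and gain that are stabilizing at unit weights and have no right-half-plane poles or zeros. Section II gives the precise assumptions. The following bounds hold up to factors independent of $N$, for a constant $a>0$.

1. Every PI-type tuning has $\Gamma\gtrsim N^{a\theta}$, however slow or heterogeneous it is. Some PI-type tuning has $\Gamma\lesssim N^{\theta}$.
2. If at most $k$ gates are not of PI type, then $\Gamma\gtrsim N^{a\theta/(k+1)}$. Adding a lead factor at no more than $k$ gates achieves $\Gamma\lesssim N^{(\rho-1)/(k+1)}$.
3. If all controller gains, and the moduli of all non-zero poles and zeros, lie in $[N^{-b},N^b]$ with $b\ge2$, then $\Gamma\gtrsim N^{a\theta/\log b}$, whatever the value of $k$.

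The lower bounds need only schedules in which each weight rises once and then falls at most once. The constant $a$ obtained is small. For identical controllers on identical integrator pools, the explicit exponent $\theta/\mathrm e$ is established.

The closest earlier work concerns controlled random walks. With identical proportional controllers and identical integrator pools, the closed loop is the forward equation of a symmetric walk whose jump rates are the weights. Gurel-Gurevich, Peres and Zeitouni [2] show that modulating the speed of a discrete-time walk localizes it by a polynomial factor; see also [3]. Their idea of compounding a constant gain over nested intervals is used below. Armstrong and Zeitouni [4] identify the exponent through self-similar solutions of the kind found in [5], and their bound [4, (1.10)] is the analogue of the exponent $\theta$ in item 1. Those results concern a given homogeneous medium without memory. Here the gates are designed against the schedule, and integral action and delay mean that the closed loop need not preserve positivity. Item 2 shows that design can remove the localization altogether. The scaling limitations of consensus in [6], [7] concern time-invariant loops and do not address this effect.

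Section II sets out the model. The lower bounds are proved in Section III, and controllers of matching order of performance are constructed in Section IV. Section V concludes.

## II. Channel modelling

### A. Pool dynamics and gate controllers

Let $N\ge2$, and let $h_n$ be the deviation of the downstream level in pool $n$ from its set-point. Let $u_n$ be the flow deviation at gate $n$, between pools $n$ and $n+1$, with $u_0=u_N=0$. As in [1], the level responds to the flows through $G_n^{\rm in}\hat u_{n-1}+G_n^{\rm out}\hat u_n$. The gate flows are
$$u_n=K_n\,(\mu_n-\mu_{n+1}),\qquad \mu_n(t)=w_n(t)h_n(t).$$
A controller is called *PI-type* if it has the form used in [1],
$$K_n(s)=K_n^p\Big(1+\frac1{T_n^Is}\Big)\frac1{1+T_n^Fs},\qquad K_n^p,T_n^I,T_n^F>0. \tag{1}$$
With $K_0=K_N=0$, the loop transfer matrix $\boldsymbol L(s)$ is given by
$$(\boldsymbol L\boldsymbol\mu)_n=G_n^{\rm in}K_{n-1}(\mu_n-\mu_{n-1})-G_n^{\rm out}K_n(\mu_n-\mu_{n+1}).$$
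Note that $\boldsymbol L\boldsymbol 1=0$. The following assumptions are used, in a fixed system of units.

**(A1)** The capacities satisfy $0<\underline c\le c_n\le\bar c$. The functions $G_n^{\rm in}-1/(c_ns)$ and $G_n^{\rm out}+1/(c_ns)$ are Laplace transforms of real measures on $[0,\infty)$ with total variation at most $B$.

**(A2)** Each $K_n$ is real rational, strictly proper, and of degree at most $q$. It has a pole at $0$, all its poles and zeros lie in $\operatorname{Re}s\le0$, and $0<K_n(\sigma)\le\bar K(1+1/\sigma)$ for all $\sigma>0$.

**(A3)** $\det(\boldsymbol I+\boldsymbol L(s))\ne0$ for $\operatorname{Re}s>0$.

Assumption (A1) says that each pool is bounded-input bounded-output (BIBO) stable once its integrator is removed. It allows distributed parameter dynamics. For example, an integrator-delay pool with delay $\tau_n$ requires only $B\ge\tau_n/c_n$. Pools with $B=0$ are called *ideal*.

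The controller (1) satisfies (A2) with $q=2$ whenever $K_n^p\le\bar K$ and $K_n^p/T_n^I\le\bar K$. No lower bound is imposed on the gains. Assumption (A3) excludes exponential instability when all weights equal one.

### B. Changing priorities

Suppose that the channel is at rest and holds a mismatch that is spread evenly. By linearity, the common level error can be taken to be $1$. No further mismatch arrives, but the weights follow a measurable *schedule* $\boldsymbol w:[0,\infty)\to[1,\rho]^N$, where $\rho>1$. With $\boldsymbol W=\operatorname{diag}(\boldsymbol w)$ and $\boldsymbol\ell$ the impulse response of $\boldsymbol L$,
$$\boldsymbol h=\boldsymbol 1-\boldsymbol\ell*(\boldsymbol W\boldsymbol h). \tag{2}$$
By (A1) and (A2), $\boldsymbol\ell$ is a polynomially bounded function, so (2) has a unique continuous solution. The *concentration factor* is
$$\Gamma=\sup_{\boldsymbol w}\ \sup_{t\ge0}\ \max_n|h_n(t)|\in[1,\infty].$$
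Throughout, $\theta=1-1/\rho$ and $S_n=c_1+\dots+c_n$. In the worst case, the balanced pools act like a single store of capacity $S_N/\Gamma$.

## III. Limitations of decentralized control

Assumptions (A1)–(A3) are in force in this section. The symbol $C$ denotes positive constants that depend only on $\underline c,\bar c,B,q,\bar K$.

### A. Construction of priority schedules

Although (2) need not preserve positivity, the matrix $\boldsymbol R(\sigma)=(\boldsymbol I+\boldsymbol L(\sigma))^{-1}$ is entrywise non-negative for small real $\sigma>0$. Schedules are therefore built from real exponentials.

**Lemma 1.** *Let $Q_1\supset\dots\supset Q_m\neq\emptyset$ be sets of pools, and let $0<\sigma_1\le\dots\le\sigma_{m-1}$. Suppose that, for each $i<m$, the matrix $\boldsymbol R(\sigma_i)$ is entrywise non-negative and*
$$\sum_{x\in Q_i\setminus Q_{i+1}}R_{yx}(\sigma_i)\ge p_i\ge0\quad\text{for all }y\in Q_{i+1}.$$
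*Then $\Gamma\ge\prod_{i<m}(1+\theta p_i)$. This remains true if each weight is required to be first non-decreasing and then non-increasing.*

*Proof.* Let $H_1=1$ and $H_{i+1}=(1+\theta p_i)H_i$. Let $\boldsymbol g_i$ equal $\theta H_i$ on $Q_i\setminus Q_{i+1}$ and zero elsewhere. For $t\le0$, define
$$\boldsymbol\mu(t)=\boldsymbol 1+\sum_{i<m}\mathrm e^{\sigma_it}\boldsymbol R(\sigma_i)\boldsymbol g_i,\qquad \boldsymbol h(t)=\boldsymbol\mu(t)-\sum_{i<m}\mathrm e^{\sigma_it}\boldsymbol g_i .$$
For $x\in Q_j\setminus Q_{j+1}$, the ordering of the $\sigma_i$ gives
$$\mu_x(t)\ge1+\sum_{i<j}\mathrm e^{\sigma_it}\theta p_iH_i\ge\mathrm e^{\sigma_jt}H_j .$$
Hence $w_x=\mu_x/h_x$ satisfies
$$1/w_x(t)=1-\frac{\theta H_j}{\mathrm e^{-\sigma_jt}\mu_x(t)}\in[1/\rho,1].$$
The denominator is a convex function of $t$, so $w_x$ has the stated shape. All other weights equal one. For $x\in Q_m$, one has $h_x(0)=\mu_x(0)\ge H_m$.

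It remains to approach this trajectory from rest. Put $\beta=\sigma_1/2$, and let $\boldsymbol\psi$ be the resolvent kernel of $\boldsymbol\ell$, defined by $\boldsymbol\psi=\boldsymbol\ell-\boldsymbol\ell*\boldsymbol\psi$. The Paley–Wiener theorem [8, Ch. 2, Thm. 4.1] states that an integrable matrix kernel $\boldsymbol k$ has an integrable resolvent if $\det(\boldsymbol I+\hat{\boldsymbol k}(s))\neq0$ on $\operatorname{Re}s\ge0$. Applied to $\mathrm e^{-\beta t}\boldsymbol\ell$, it shows that $\mathrm e^{-\beta t}\boldsymbol\psi$ is integrable. The defining equation then gives $\boldsymbol\psi(t)=O(\mathrm e^{\beta t})$.

Equation (2), started at time $-T$, is equivalent to
$$\boldsymbol h^T(t)=\boldsymbol 1-\int_{-T}^t\boldsymbol\psi(t-t')(\boldsymbol W(t')-\boldsymbol I)\boldsymbol h^T(t')\,dt' .$$
Since $\hat{\boldsymbol\psi}=\boldsymbol I-\boldsymbol R$ and $(\boldsymbol W-\boldsymbol I)\boldsymbol h=\sum_i\mathrm e^{\sigma_it}\boldsymbol g_i$, the function $\boldsymbol h$ satisfies the same equation with $T=\infty$. Also, $\boldsymbol W(t)-\boldsymbol I=O(\mathrm e^{2\beta t})$. Therefore $\Delta(t)=\mathrm e^{-\beta t}|\boldsymbol h^T(t)-\boldsymbol h(t)|$ satisfies
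$$\Delta(t)\le A\,\mathrm e^{-\beta T}+A\int_{-T}^t\mathrm e^{2\beta t'}\Delta(t')\,dt',\qquad -T\le t\le0,$$
with $A$ independent of $T$. Gronwall's inequality gives $\boldsymbol h^T(0)\to\boldsymbol h(0)$ as $T\to\infty$. ∎

**Theorem 2.** *Suppose that the pools are ideal with a common capacity $c$, and that all gates use the same controller $K$. Then, for any $q$ and $\bar K$,*
$$\Gamma\ge\big((N+1)/2\big)^{\theta/\mathrm e}.$$

*Proof.* Here $\boldsymbol L(\sigma)$ is the Laplacian of the path multiplied by $\kappa(\sigma)=K(\sigma)/(c\sigma)$. The function $\kappa$ is continuous and runs from $\infty$ to $0$. Apply Lemma 1 to the sets $\{1,\dots,x\}$, for $x=N,\dots,1$. Pool $x\ge2$ is removed at the least $\sigma$ for which $\kappa(\sigma)=x(x-1)$. These frequencies increase as $x$ decreases.

At such a frequency, $\boldsymbol R$ is symmetric and non-negative. Summing the first $y<x$ equations for column $x$ gives
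$$\kappa(R_{y+1,x}-R_{yx})=\sum_{j\le y}R_{jx}\ge0.$$
Thus $R_{yx}\ge R_{1x}=R_{x1}$ for $y\le x$.

Now let $f_j=(1-1/x)^{j-1}/x$. The first entry of $(\boldsymbol I+\boldsymbol L)\boldsymbol f$ is $1$, the interior entries are $0$, and the last entry is negative. Multiplying by $\boldsymbol R$ gives $R_{x1}\ge f_x\ge1/(\mathrm ex)$. Consequently,
$$\Gamma\ge\prod_{x=2}^N\Big(1+\frac\theta{\mathrm ex}\Big)\ge\prod_{x=2}^N\Big(1+\frac1x\Big)^{\theta/\mathrm e}=\Big(\frac{N+1}2\Big)^{\theta/\mathrm e}.\qquad∎$$

### B. Gate resistances and cells

For heterogeneous controllers, the sets in Lemma 1 must be adapted to the tuning. Define the *resistance* of gate $n$ at $\sigma>0$ by $r_n(\sigma)=\sigma/K_n(\sigma)$. It is continuous and runs from $0$ to $\infty$. For an interval $J$ of pools, let $r_J(\sigma)$ be the total resistance of the gates between its pools.

If $\operatorname{Re}z\le0$ and $\beta\ge1$, then $|\sigma-z|\le|\beta\sigma-z|\le\beta|\sigma-z|$. Moreover, (1) is decreasing on the positive real axis. Hence, for $\beta\ge1$,
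$$r_n(\beta\sigma)\le\beta^{q+1}r_n(\sigma)\ \text{ at every gate},\qquad r_n(\beta\sigma)\ge\beta r_n(\sigma)\ \text{ at PI-type gates}. \tag{3}$$
The gain bound gives $r_n(\sigma)\ge\sigma^2/(\bar K(1+\sigma))$. There is therefore a constant $d_0\ge2$ such that
$$|J|\ge d\ge d_0,\ \ r_J(\sigma)\le3/d\quad\Longrightarrow\quad\sigma\le\min\{1,C/d\},\ \ \sigma\bar cB\le\tfrac12 . \tag{4}$$

Put $M=5\cdot2^{q+1}$. A *cell* is a triple $(Q,\sigma,d)$, with $Q$ an interval and $d\ge d_0$ an integer, such that:

- $d\le|Q|\le Md$ and $r_Q(\sigma)\le3/d$;
- on each side of $Q$, either the next $Md$ gates have total resistance at least $1/d$, or the channel has fewer than $Md$ gates on that side.

A *chain* is a sequence of cells with $Q_{i+1}\subset Q_i$, $\sigma_{i+1}\ge\sigma_i$ and $d_{i+1}\le d_i/(2M)$.

**Lemma 3.** *If there is a chain of $m$ cells, then $\log\Gamma\ge\theta(m-1)/C$.*

*Proof.* Fix a cell $(Q,\sigma,d)$, and evaluate all transfer functions at $\sigma$. By (A1), the numbers $\sigma c_nG_n^{\rm in}$ and $-\sigma c_nG_n^{\rm out}$ differ from $1$ by at most $\sigma\bar cB$. By (4), they are positive. Thus $\boldsymbol L$ is tridiagonal with negative off-diagonal entries and zero row sums, and $\boldsymbol R$ is entrywise positive.

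Define $\pi_n>0$ by $\pi_{n-1}=\pi_nG_n^{\rm in}/|G_n^{\rm out}|$, normalized to equal $1$ at some pool of $Q$. Put $\alpha_n=\pi_n/(\sigma|G_n^{\rm out}|)$. Since $\sigma\le C/d$, both $\pi_n$ and $\alpha_n$ lie in $[1/C,C]$ within $Md$ pools of $Q$. The matrix $\operatorname{diag}(\boldsymbol\alpha)(\boldsymbol I+\boldsymbol L)$ is symmetric, with quadratic form
$$\mathcal E(\zeta)=\sum_n\alpha_n\zeta_n^2+\sum_n\frac{\pi_n}{r_n}(\zeta_n-\zeta_{n+1})^2 .$$
Let $\zeta=1$ on $Q$. On each side, let $\zeta$ fall to zero across the next $Md$ gates in proportion to their resistances, or remain equal to $1$ if there are fewer gates. Then $E:=\mathcal E(\zeta)\le Cd$.

For $x\in Q$, let $\boldsymbol f$ be column $x$ of the inverse of the symmetric matrix, so that $R_{yx}=\alpha_xf_y$. The Cauchy–Schwarz inequality gives $1=\zeta_x^2\le f_xE$.

Consider a gate $n\ge x$ inside $Q$, and let $\mathcal E_{>n}$ collect the terms of $\mathcal E$ that involve only pools beyond $n$. The vector $\boldsymbol f$ minimizes $\mathcal E_{>n}$ subject to its value at $n+1$. Summation by parts and comparison with $f_{n+1}\zeta$ yield
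$$\frac{\pi_n}{r_n}(f_n-f_{n+1})f_{n+1}=\mathcal E_{>n}(\boldsymbol f)\le Ef_{n+1}^2 .$$
Thus $f_{n+1}\ge f_n\exp(-Cd\,r_n)$. The same argument applies upstream of $x$. Since $r_Q\le3/d$, it follows that $R_{yx}\ge1/(Cd)$ for all $x,y\in Q$.

In a chain, $|Q_i\setminus Q_{i+1}|\ge d_i/2$. Lemma 1 therefore applies with $p_i=1/C$, and $\log(1+\theta p_i)\ge\theta\log(1+p_i)$. ∎

### C. Lower bounds for arbitrary tunings

Call a pair $(J,\sigma)$ *critical* if $|J|\ge d_0$ and $r_J(\sigma)=1/|J|$. For $l\in\{1,2\}$, let $J^{(l)}$ be the interval of pools separated from $J$ by resistance at most $l/|J|$ at $\sigma$. Call a critical pair *isolated* if $|J^{(2)}|\le M|J|$.

An isolated pair yields the cell $(J^{(1)},\sigma,|J|)$. Indeed, every pool outside $J^{(2)}$ is separated from $J^{(1)}$ by resistance greater than $1/|J|$.

**Lemma 4.** *Let $j_0\ge1$ and $d\ge d_0$ be integers, and put $\lambda=2Mj_0+1$. Let $(J,\sigma)$ be critical, with $|J|=\lambda d$.*

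1. *There is a critical pair $(J',\sigma')$ with $|J'|=d$, $J'\subset J$ and $\sigma'\ge\sigma$, such that either it is isolated and $J'^{(2)}\subset J$, or $\sigma'\ge2^{j_0}\sigma$.*
2. *If all gates are PI-type and $2^{j_0-2}\ge\lambda$, there is an isolated pair $(J',\sigma')$ with $|J'|=d$, $\sigma'\ge\sigma$ and $J'^{(2)}\subset J^{(1)}$.*

*Proof.* Let $J_0$ consist of the central $d$ pools of $J$. It is critical at some $\sigma_0\ge\sigma$.

Suppose that $(J_l,\sigma_l)$ is critical but not isolated. Choose an interval of $Md$ pools that contains $J_l$ and lies in $J_l^{(2)}$. Its resistance is at most $5/d$. When it is cut into $M$ equal parts, one part $J_{l+1}$ has resistance at most $2^{-q-1}/d$. By (3), this part becomes critical at some $\sigma_{l+1}\ge2\sigma_l$. By (4), the process stops at an isolated pair $(J_j,\sigma_j)$.

Each step moves the interval by at most $Md$ pools, and $J$ extends $j_0Md$ pools on each side of $J_0$. If $j<j_0$, then $J_j^{(2)}\subset J$, which proves both claims. Otherwise $J_{j_0}\subset J$ and $\sigma_{j_0}\ge2^{j_0}\sigma$, which proves the first claim.

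For the second claim in the latter case, measure resistance at $\sigma$. By (3), every pool of $J_l^{(2)}$ is within resistance $2^{1-l}/d$ of $J_l$. Every pool of $J_j^{(2)}$ is therefore within resistance
$$\sum_{l\ge j_0}2^{1-l}/d=2^{2-j_0}/d\le1/|J|$$
of $J$, as required. ∎

**Theorem 5.** *There is a constant $a>0$, depending only on $\underline c,\bar c,B,q,\bar K$, such that the following hold under (A1)–(A3).*

1. *If at most $k$ controllers are not PI-type, then $\Gamma\ge\frac13N^{a\theta/(k+1)}$.*
2. *Write each controller in lowest terms as $\kappa_n\prod(s-z)/\prod(s-p)$. If all $\kappa_n$, and the moduli of all non-zero poles and zeros, lie in $[N^{-b},N^b]$ with $b\ge2$, then $\Gamma\ge\frac13N^{a\theta/\log b}$.*

*Proof.* Let $X=\log N/(k+1)$ in the first part and $X=\log N/\log b$ in the second. It suffices to find a chain of at least $X/C-C$ cells. Lemma 3 and $\Gamma\ge1$ then give $\log\Gamma\ge\theta(aX-1)$ for a small enough $a$.

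*Part 1.* If $k+1>\sqrt N$, then $X\le1$ and there is nothing to prove. Otherwise, fix $j_0$ so that $\lambda=2Mj_0+1$ satisfies $d_0\le\lambda\le2^{j_0-2}$, and put $I=\lfloor\frac12\log_\lambda N\rfloor$.

The gates that are not PI-type divide the channel into at most $k+1$ *segments*, one of which has at least $\sqrt N$ pools. Lemma 4 involves only resistances, so it applies to each segment separately. In this part, the sets $J^{(l)}$ and isolation are defined within the segment containing $J$.

By (3), each interval of at least $d_0$ pools in a segment has a unique critical frequency. For $1\le i\le I$, let $(J_i,\sigma_i)$ have the largest critical frequency among all intervals of $\lambda^i$ pools contained in a segment. This pair is isolated, since otherwise one step in the proof of Lemma 4 would increase the frequency. Passing to a subinterval increases the critical frequency, so $\sigma_i$ decreases with $i$. Two cases arise.

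*Case 1: for some $i\ge I/2$, no pool of $J_i^{(1)}$ adjoins a non-PI gate.* Apply the second claim of Lemma 4 repeatedly, starting from $J_i$. This gives isolated pairs of sizes $\lambda^{i-1},\dots,\lambda$. Their sets $J^{(2)}$ lie in $J_i^{(1)}$, so they are also isolated in the whole channel. The corresponding cells form a chain of length at least $I/2-1$.

*Case 2: for every $i\ge I/2$, the interval $J_i^{(1)}$ contains an end of its segment.* Let $s_i$ be the total number of pools in segments shorter than $\lambda^i$. A segment of $L$ pools contributes $\sum_{i:\lambda^i>L}L/\lambda^i\le2$ to $\sum_is_i/\lambda^i$. Hence $s_i>\lambda^i$ for at most $2(k+1)$ indices. Discard these indices.

For a remaining index, put $d=\lambda^i$. Any $3d$ consecutive pools include $d$ consecutive pools of a single segment. Otherwise, the two partial segments at the ends would each contribute fewer than $d$ pools, and the complete segments between them at most $s_i\le d$. By maximality of $\sigma_i$, any $3d$ consecutive pools therefore have resistance at least $1/d$ at $\sigma_i$. Thus $(J_i^{(1)},\sigma_i,d)$ is a cell of the whole channel.

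There are at most $2(k+1)$ segment ends, so at least $I/(4(k+1))-1$ of these cells share the same end. They are nested because $\lambda>2M$, and they form the required chain.

*Part 2.* For $\sigma\le1$, the parameter bounds give $K_n(\sigma)\ge N^{-3qb}$, and hence $r_n(\sigma)\le\sigma N^{3qb}$. Together with (4), this places every critical frequency in $[N^{-4qb},1]$.

Choose an integer $j_0\le Cb^2$ such that $\lambda=2Mj_0+1\ge d_0$ and $j_0\ge8qb\log_2\lambda$. Put $I=\lfloor\log_\lambda N\rfloor$; it may be assumed that $I\ge1$. Starting from any critical pair of size $\lambda^I$, apply the first claim of Lemma 4 a total of $I-1$ times.

The frequency never decreases. The alternative $\sigma'\ge2^{j_0}\sigma$ can therefore occur at most $4qb\log_2N/j_0\le\frac12\log_\lambda N$ times. The other applications give a chain of at least $\frac12\log_\lambda N-2$ cells. Since $\log\lambda\le C\log b$, the claim follows. ∎

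**Remark 6.** These bounds reflect the decentralized structure. For ideal pools, consider the centralized law $u_n=\sum_{j\le n}c_j(\mu_j-\bar\mu)$, where $\bar\mu=\sum_jc_j\mu_j/S_N$. It gives $\dot h_n=\bar\mu-w_nh_n$. The errors remain non-negative and $\sum_jc_jh_j=S_N$, so $\bar\mu\le\rho$. Hence $\Gamma\le\rho$ for every $N$.

## IV. Decentralized control design

The proof of the first part of Theorem 5 uses the fact that the resistance of a PI-type gate grows at least linearly with $\sigma$. A lead factor can hold the resistance almost constant over a wide range of $\sigma$. Such gates are now placed at geometrically spaced positions.

### A. Definition of the compensators

Given an integer $k\ge0$, put
$$\Lambda_0=\max\{2,(S_N/c_1)^{1/(k+1)}\},\qquad\Lambda=(1+\bar c/\underline c)\Lambda_0,\qquad\eta=2^{-\rho-1}\Lambda^{1-\rho}.$$
Starting from $x=N$, repeatedly replace $x$ by the largest $x'\ge1$ with $S_{x'}\le S_x/\Lambda_0$. Stop after $k$ replacements, or when no such $x'$ exists. Denote the selected gates by $x_1<\dots<x_{k'}$, where $k'\le k$. Put $x_{k'+1}=N$, $A_i=S_{x_i}$ and $D_i=\eta A_i$. Since $S_{n+1}\le(1+\bar c/\underline c)S_n$,
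$$2\le A_{i+1}/A_i\le\Lambda,\qquad A_1\le\Lambda c_1. \tag{5}$$

For small $\varepsilon>0$, let $K_n^0=\varepsilon^n$ at the gates that were not selected. At gate $n=x_i$, let
$$K_n^0(s)=\varepsilon^n\,\frac{D_is+\varepsilon^{N+k'-i}}{D_is+\varepsilon^{N+k'-i}+\varepsilon^n}.$$
For a second small parameter $\delta>0$, the controllers are
$$K_n(s)=\delta K_n^0(s/\delta)\Big(1+\frac{\delta^2}s\Big)\frac1{1+s}. \tag{6}$$
Each is PI-type, with one additional lead factor at the selected gates.

The *ideal loop* consists of ideal pools with the controllers $K_n^0$. In terms of the cumulative volumes $V_n=\sum_{j\le n}c_jh_j$, with $V_0=0$ and $V_N=S_N$, it has the realization
$$\begin{aligned}
\varepsilon^{-n}\dot V_n&=\frac{w_{n+1}}{c_{n+1}}(V_{n+1}-V_n)+\frac{w_n}{c_n}(V_{n-1}-V_n)+\sum_{i:\,x_i=n}\frac{P_i-V_n}{D_i},\\
\varepsilon^{-(N+k'-i)}\dot P_i&=\frac{V_{x_i}-P_i}{D_i}.
\end{aligned} \tag{7}$$
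This follows by eliminating $P_i$ and using $u_n=-\dot V_n$. The initial state $V_n=S_n$, $P_i=A_i$ is the equilibrium for unit weights.

### B. Separation of time scales

System (7) is a resistor-capacitor network with time-varying conductances. Consider, more generally, a finite connected network with free nodes $1,\dots,m$, followed by at least one node of fixed value. Let
$$\dot X_i=\varepsilon^i\sum_jg_{ij}(t)(X_j-X_i),\qquad g_{ij}\le g_{ij}(t)=g_{ji}(t)\le\rho g_{ij}, \tag{8}$$
starting from the equilibrium for the base conductances $g_{ij}\ge0$. A *limit state* is a limit of states $X(t)$ along any sequence of times and conductance variations with $\varepsilon\to0$.

For a given free node $i$, call the nodes $j\ge i$ *terminals*. Let $\mathcal C_j$ be the effective conductance between terminal $j$ and the other terminals [9, Ch. 2]. It is the minimum of $\sum_{l<l'}g_{ll'}(\zeta_l-\zeta_{l'})^2$ over vectors equal to $1$ at $j$ and $0$ at the other terminals.

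**Lemma 7.** *For each limit state and each free node $i$, there are $\gamma_j\ge0$, $j>i$, such that $\sum_{j>i}\gamma_j(X_j-X_i)=0$ and the following hold.*

1. *$\mathcal C_i\le\sum_{j>i}\gamma_j\le\rho\,\mathcal C_i$, and $\gamma_j\le\rho\,\mathcal C_j$ for each $j>i$.*
2. *If $j>i$ has no neighbour numbered below $i$, then $g_{ij}\le\gamma_j\le\rho g_{ij}$ and $\mathcal C_i-g_{ij}\le\sum_{l\ne j}\gamma_l\le\rho(\mathcal C_i-g_{ij})$.*

The proof is an averaging argument and is given in the Appendix.

**Lemma 8.** *Every limit state of (7) satisfies $\max_n|h_n|\le2^{\rho+6}\rho^2\Lambda^{\rho-1}$. If $k=0$, it satisfies $\max_n|h_n|\le\rho(S_N/c_1)^\theta$.*

*Proof.* The free nodes are ordered as $V_1,\dots,V_{N-1},P_{k'},\dots,P_1$. All values are non-negative by the maximum principle.

First apply Lemma 7 to $P_i$. The other terminals are $P_1,\dots,P_{i-1},V_0,V_N$. The path from $P_i$ to $V_0$ shows that the effective conductance of $P_i$ is at least $1/(D_i+A_i)\ge1/(2A_i)$. That of $V_N$ is at most $1/(S_N-A_i)\le2/S_N$. Thus $P_i$ is a convex combination of the other terminal values, with weight at most $4\rho A_i/S_N$ on $V_N=S_N$. Induction and (5) give
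$$P_i\le4\rho(A_1+\dots+A_i)\le8\rho A_i. \tag{9}$$

Next let $Z_n$ be the effective resistance, at unit weights and with the edge to $V_{n+1}$ removed, from $V_n$ to $V_0$ and the nodes $P_i$ with $x_i\le n$. Put $Z_0=0$. Then $Z_n=Z_{n-1}+c_n$, except at $n=x_i$, where this resistance is placed in parallel with $D_i$. By (5), $Z_{x_i-1}+c_{x_i}\ge A_i/2\ge D_i$. Therefore $D_i/2\le Z_{x_i}\le D_i$.

Apply the second part of Lemma 7 to $V_n$. The terminals beyond $V_{n+1}$ and the nodes $P_i$ with $x_i>n$ receive zero weight. Taking $j$ to be the node $V_{n+1}$ gives
$$h_{n+1}=\vartheta_n\,\frac{V_n-\tilde P_n}{Z_n},\qquad\vartheta_n\in[1/\rho,\rho], \tag{10}$$
where $\tilde P_n$ is a convex combination of $0$ and the $P_i$ with $x_i\le n$.

It is now shown by downward induction that $V_{x_i}\le16\rho A_i$. This holds for $i=k'+1$. Suppose it holds for $i+1$, let $x_i\le n<x_{i+1}$, and write $U_n=V_n-8\rho A_i$. If $U_n>0$, then (9) and (10) imply
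$$U_{n+1}\ge U_n\Big(1+\frac{c_{n+1}}{\rho Z_n}\Big)\ge U_n\Big(\frac{Z_n+c_{n+1}}{Z_n}\Big)^{1/\rho}.$$
The factors telescope up to $x_{i+1}$, where the last numerator is at least $A_{i+1}/2$. By (5) and the choice of $\eta$,
$$V_n\le8\rho A_i+16\rho A_{i+1}\Big(\frac{2Z_n}{A_{i+1}}\Big)^{1/\rho}\le8\rho A_i\Big(1+\Big(\frac{Z_n}{D_i}\Big)^{1/\rho}\Big). \tag{11}$$
This also holds if $U_n\le0$. Taking $n=x_i$ completes the induction.

Since $Z_n/D_i\ge1/2$ on this range, (9)–(11) give
$$|h_{n+1}|\le32\rho^2/\eta=2^{\rho+6}\rho^2\Lambda^{\rho-1}.$$

For $n<x_1$, one has $Z_n=S_n$ and $\tilde P_n=0$. The same telescoping gives $V_n\le V_{x_1}(S_n/A_1)^{1/\rho}$. Using (10) and $h_1=V_1/S_1$,
$$|h_n|\le\rho\,\frac{V_{x_1}}{A_1}\Big(\frac{A_1}{c_1}\Big)^\theta\le16\rho^2\Lambda^\theta,\qquad n\le x_1.$$
Since $\theta\le\rho-1$, the first claim follows. If $k=0$, then $V_{x_1}=A_1=S_N$, which gives the second. ∎

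### C. Stability and performance of the closed loop

**Theorem 9.** *Let the pools satisfy (A1), and let $\rho>1$, $\bar K>0$ and $k\ge0$. For sufficiently small $\varepsilon$, and then sufficiently small $\delta$, the controllers (6) satisfy (A2) with $q=3$, satisfy (A3), and achieve*
$$\Gamma\le2^{\rho+7}\rho^2\Lambda^{\rho-1}.$$
*For $k=0$, all controllers are PI-type and $\Gamma\le2\rho(S_N/c_1)^\theta$. For every constant weight vector in $[1,\rho]^N$, the map from pool inflow and outflow disturbances to the differences $\mu_n-\mu_{n+1}$ is BIBO stable, with zero steady-state gain.*

*Proof.* The states of (7) lie in a compact set. By Lemma 8, $\varepsilon$ can therefore be fixed so that the ideal loop meets the stated bounds with a strict margin, uniformly in time and in the schedule. For the homogeneous version of (8), $\sum_i\varepsilon^{-i}X_i^2$ is a common strict Lyapunov function. The ideal loop is thus exponentially stable, uniformly over schedules.

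In the actual loop, multiply time by $\delta$ and divide flows by $\delta$. The controllers become $K_n^0(s)(1+\delta/s)/(1+\delta s)$. The pool integrators are unchanged, and the measures in (A1) now have total variation at most $\delta B$. Define
$$u_n^0=K_n^0(\mu_n-\mu_{n+1}),\qquad\xi_n(t)=\int_0^tu_n\,dt'+\delta u_n(t).$$
Then
$$\dot\xi_n=u_n^0+z_n,\qquad h_n=1+\frac{\xi_{n-1}-\xi_n}{c_n}+\omega_n,\qquad\hat z_n=\frac{\delta s}{s+\delta}\hat\xi_n .$$
Since $\delta\dot u_n+u_n=\dot\xi_n$, the supremum norms on any finite horizon satisfy
$$\|\boldsymbol z\|\le2\delta\|\boldsymbol\xi\|,\qquad\|\boldsymbol\omega\|\le2\delta(B+1/\underline c)\big(\|\boldsymbol u^0\|+\|\boldsymbol z\|\big).$$

The actual loop is therefore the ideal loop with additive inputs $(\boldsymbol z,\boldsymbol\omega)$. By uniform exponential stability, the gain from these inputs to $(\boldsymbol\xi,\boldsymbol u^0,\boldsymbol h)$ is bounded independently of the schedule and of $\delta$. For small $\delta$, the small-gain theorem shows that the actual and ideal level errors differ by $O(\delta)$, uniformly in time and in the schedule. This proves the bounds on $\Gamma$. Assumption (A2) follows from (6) for small $\delta$.

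Now fix constant weights and add an external input to $\boldsymbol\omega$. The same argument shows that its maps to $\boldsymbol h$ and $\boldsymbol\xi$ are BIBO stable. At unit weights, the first map is $(\boldsymbol I+\boldsymbol L)^{-1}$, which proves (A3). Finally,
$$\hat\mu_n-\hat\mu_{n+1}=\frac1{K_n^0(s)}\,\frac{s^2}{s+\delta}\,\hat\xi_n,$$
where $1/K_n^0$ is proper and stable. Hence the map from the external input to these differences remains BIBO stable, and still vanishes at $s=0$, after division by $s$. By (A1), flow disturbances enter through an integrator plus a BIBO stable term. This proves the last claim. ∎

**Corollary 10.** *Fix $\rho>1$ and the constants in (A1) and (A2), with $q\ge3$. For a channel satisfying (A1), let $\Gamma_k^*$ be the infimum of $\Gamma$ over designs that satisfy (A2) and (A3) and have at most $k$ non-PI gates. Then*
$$1+\log\Gamma_k^*=\Theta\Big(1+\frac{\log N}{k+1}\Big),$$
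*uniformly in $N$, $k$ and the channel. In particular, $\Gamma_k^*$ stays bounded as $N\to\infty$ if and only if $k=\Omega(\log N)$.*

*Proof.* Combine the first part of Theorem 5, $\Gamma\ge1$, and Theorem 9, using $S_N/c_1\le N\bar c/\underline c$. ∎

**Remark 11.** The parameters in (6) are very widely separated, and some such separation is unavoidable. If $\Gamma\le\Gamma_0$, the second part of Theorem 5 requires $b\ge N^{a'}$, where $a'=a\theta/\log(3\Gamma_0)$. For large $N$, the modulus of some gain, non-zero pole or zero must therefore lie outside $[\exp(-N^{a'}),\exp(N^{a'})]$.

## V. Conclusions

Under (A1)–(A3), the steady-state pooling benefit of PI-type balancing does not extend uniformly in $N$ to changing priorities. No tuning or design order prevents a polynomial concentration of the stored mismatch, and the best exponent lies between $a\theta$ and $\theta$. Lead compensation at a logarithmic number of gates removes the growth. That number cannot be reduced by more than a constant factor, and polynomially bounded parameters do not suffice even if every gate is modified.

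These are worst-case scaling laws for the linear model without saturation. The schedules are matched to the time scales of the controllers, and the general lower bounds are informative only for very large $N$. They do not conflict with the constant-weight simulations and field trial in [1]. The exact optimal exponent for PI-type control, and the effect of rate limits on the weights, remain open.

## Appendix: Proof of Lemma 7

By the maximum principle, all states remain in the convex hull of the fixed values. The error terms below are uniform in time and in the conductance variations.

Fix $i$, and call the nodes $l<i$ *fast*. Consider a window $[t_0,t_0+\tau]$ with $\tau=\varepsilon^{1/2-i}$, and write $\langle\cdot\rangle$ for the average over it. During the window, $X_i$ changes by $O(\varepsilon^{1/2})$ and the other terminals change by $O(\varepsilon^{3/2})$.

Let $\mathcal A_t$ be the network Laplacian and $\mathcal E_t$ its bilinear form. For each terminal $j$, let $\zeta^j$ be the minimizer defining $\mathcal C_j$. Let $\varphi^j$ start from $\zeta^j$ at $t_0$, remain constant at the terminals, and obey (8) at the fast nodes. Then $0\le\varphi^j\le1$ and $\sum_{j\ge i}\varphi^j=\boldsymbol 1$. Define
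$$\gamma_j=-\langle(\mathcal A_t\varphi^j)_i\rangle\ge0\quad(j>i),\qquad F_j=\langle(\mathcal A_t\varphi^j)_j\rangle\quad(j\ge i).$$
Note that $\sum_{j>i}\gamma_j=F_i$.

*Averaged dynamics.* The difference $X-\sum_{j\ge i}X_j(t_0)\varphi^j$ is the sum of two responses. The response to the drift of the terminals is $O(\varepsilon^{1/2})$, by the maximum principle. The free response $v$, which vanishes at the terminals, satisfies
$$\frac d{dt}\sum_{l<i}\varepsilon^{-l}v_l^2=-2\mathcal E_t(v,v).$$
Connectedness gives $\langle|v|^2\rangle=O(\varepsilon^{1-i}/\tau)=O(\varepsilon^{1/2})$. Consequently,
$$X_i(t_0+\tau)-X_i(t_0)=\varepsilon^{1/2}\Big(\sum_{j>i}\gamma_j\big(X_j(t_0)-X_i(t_0)\big)+o(1)\Big). \tag{12}$$

*Bounds on the coefficients.* At a fast node, $(\mathcal A_t\varphi^j)_l=-\varepsilon^{-l}\dot\varphi_l^j$. This quantity, and its product with $\varphi_l^j$, are exact derivatives with average $O(\varepsilon^{1/2})$. Pairing $\mathcal A_t\varphi^j$ with $\varphi^j$ and with $\zeta^j$ therefore gives
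$$F_j=\langle\mathcal E_t(\varphi^j,\varphi^j)\rangle+o(1)=\langle\mathcal E_t(\varphi^j,\zeta^j)\rangle+o(1).$$
Now $\mathcal E_t(\varphi^j,\varphi^j)\ge\mathcal C_j$, and $2\mathcal E_t(\varphi^j,\zeta^j)\le\mathcal E_t(\varphi^j,\varphi^j)+\rho\,\mathcal C_j$. It follows that
$$\mathcal C_j-o(1)\le F_j\le\rho\,\mathcal C_j+o(1). \tag{13}$$
The entries of $\mathcal A_t\varphi^j$ sum to zero and are non-positive at the terminals other than $j$. Hence $\gamma_j\le F_j+o(1)$.

If $j$ has no fast neighbour, then $\varphi^j$ vanishes at the fast nodes and $\gamma_j=\langle g_{ij}(t)\rangle$. Deleting the edge $ij$ leaves $\varphi^i$ unchanged, reduces $F_i$ by $\gamma_j$, and reduces $\mathcal C_i$ by $g_{ij}$. The derivation of (13) for this reduced network gives the second part of the lemma's bounds, up to $o(1)$.

Let $\mathcal G$ be the compact convex set of non-negative vectors that satisfy all the bounds in the lemma exactly. By compactness, $\gamma$ is within $o(1)$ of $\mathcal G$. Thus (12) also holds with a vector $\gamma\in\mathcal G$.

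*Passage to the limit.* Let $f_+(X)$ and $f_-(X)$ be the maximum and minimum over $\mathcal G$ of $\sum_{j>i}\gamma_jX_j/\sum_{j>i}\gamma_j$. These are Lipschitz functions of the terminal values other than $X_i$. By (12), the quantity $\Delta=\max\{X_i-f_+(X),0\}$ satisfies
$$\Delta(t_0+\tau)\le(1-\varepsilon^{1/2}\mathcal C_i)\Delta(t_0)+o(\varepsilon^{1/2}),$$
where $\mathcal C_i>0$ by connectedness.

For constant base conductances, $\varphi^j=\zeta^j$ and the coefficients lie exactly in $\mathcal G$. The initial state is the corresponding equilibrium, so $\Delta(0)=0$. Iteration gives $\Delta=o(1)$ at all multiples of $\tau$, and hence at all times. The same argument applies to $f_-$.

Every limit state therefore satisfies $f_-(X)\le X_i\le f_+(X)$. Since $\mathcal G$ is connected, some $\gamma\in\mathcal G$ gives $\sum_{j>i}\gamma_j(X_j-X_i)=0$. ∎

## References

[1] T. Strecker and M. Cantoni, "Decentralized water-level balancing for irrigation channels in storage critical operations," arXiv:2512.20966, 2025.

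[2] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, "Localization for controlled random walks and martingales," *Electron. Commun. Probab.*, vol. 19, 2014. arXiv:1309.4512.

[3] K. S. Alexander, "Controlled random walk with a target site," *Electron. Commun. Probab.*, vol. 18, 2013. arXiv:1303.3655.

[4] S. N. Armstrong and O. Zeitouni, "Local asymptotics for controlled martingales," *Ann. Appl. Probab.*, vol. 26, no. 3, pp. 1467–1494, 2016.

[5] G. I. Barenblatt and G. I. Sivashinskii, "Self-similar solutions of the second kind in nonlinear filtration," *J. Appl. Math. Mech.*, vol. 33, pp. 836–845, 1969.

[6] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

[7] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023. arXiv:2203.11708.

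[8] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[9] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
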